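# ON THE CONDITION NUMBER AND SPECTRUM OF AUGMENTED INDEFINITE MATRICES: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a saddle point system with a positive definite (1,1) block and full-rank constraints, Golub and Greif reduce the augmented Lagrangian matrix to a model matrix $T(\gamma)$. They estimate its condition number for large $\gamma$ and show that its negative eigenvalues cluster at $-1/\gamma$. We prove both assertions without solving an eigenvalue problem, using the fact that $\gamma$ occurs in only one block of $T(\gamma)$ and in only one block of its inverse. The proof gives an explicit $O(\gamma^{-2})$ bound on the relative error of their estimate, valid for every $\gamma>0$. The same idea yields a condition number estimate and a cluster of negative eigenvalues for the augmented matrix itself, provided the original saddle point matrix is symmetric and nonsingular.

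**Key words.** saddle point matrices, augmented Lagrangian, condition number, eigenvalue clustering, block matrices

**AMS subject classifications.** 65F35, 15A12, 15A42

## 1. Introduction.

Equality-constrained optimization and mixed discretizations of PDEs lead to linear systems with the matrix

$$\mathcal K=\begin{pmatrix}A&B\\ B^T&0\end{pmatrix},\tag{1.1}$$

where $A$ is a symmetric $n\times n$ matrix and $B$ is $n\times p$ of full column rank. The augmented Lagrangian technique passes to an equivalent system whose matrix is

$$\mathcal K(\gamma)=\begin{pmatrix}A+\gamma BB^T&B\\ B^T&0\end{pmatrix}.\tag{1.2}$$

To choose $\gamma$, one wants to know how it affects the condition number and the spectrum.

Golub and Greif [7] study this question for a positive definite $A=FF^T$. Taking $\Sigma$ to be the $n\times p$ diagonal factor in the singular value decomposition of $F^{-1}B$, they replace (1.2) by the congruent matrix

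$$T(\gamma)=\begin{pmatrix}I+\gamma\Sigma\Sigma^T&\Sigma\\ \Sigma^T&0\end{pmatrix}.\tag{1.3}$$

Let $\sigma_m$ and $\sigma_M$ be the smallest and largest of the $p$ singular values of $\Sigma$. Their squares are the extreme nonzero eigenvalues of the problem $\sigma^2Ax=BB^Tx$. The analysis in [7] culminates in Lemma 2.6 of that paper, which we take as its main result (no statement there is labeled a theorem). It asserts that for large $\gamma$,

$$\kappa_2(T(\gamma))\approx\varphi(\gamma):=\frac{(1+\gamma\sigma_m^2)\left((1+\gamma\sigma_M^2)^2+\sigma_M^2\right)}{\sigma_m^2(1+\gamma\sigma_M^2)},\tag{1.4}$$

and that the $p$ negative eigenvalues of $T(\gamma)$ cluster at $-1/\gamma$.

The proof in [7], the only one known to us, permutes $T(\gamma)$ into blocks of order one and two and solves the resulting quadratic equations. It then expands the roots in Taylor series and compares roots from different blocks to identify the extreme ones. The error in (1.4) is not estimated.

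Related eigenvalue bounds are given by Rusten and Winther [10] and, for indefinite (1,1) blocks, by Gould and Simoncini [8]. Estrin and Greif [4] bound the condition number of augmented matrices when $A$ is maximally rank deficient. The work closest to ours in method is that of Bradley and Greif [2, Thm. 3], who bound the positive eigenvalues of $\mathcal K$ by passing to its inverse. They use an identity due to Fletcher [5], extended in [7, Prop. 2.1], which says that augmentation changes only the (2,2) block of the inverse.

**Scope of this paper.** We observe that this property of the inverse already explains (1.4). Both $T(\gamma)$ and $T(\gamma)^{-1}$ consist of one growing diagonal block and three constant blocks. Up to a relative error $O(\gamma^{-2})$, the condition number is the product of the norms of the two growing blocks. The same two blocks locate the negative eigenvalues. The tools are classical; our contribution is the resulting proof, its error bound, and its extension to $\mathcal K(\gamma)$, for which [7] reports clustering on experimental grounds.

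**Assumptions throughout.**

- Matrices are real, and $1\le p\le n$.
- The symbol $\|\cdot\|$ denotes the spectral norm, and $\kappa_2(M)=\|M\|\,\|M^{-1}\|$.
- Eigenvalues are counted with multiplicity.

Section 2 contains the complete proof of the Golub–Greif result. Section 3, on which that proof does not depend, treats $\mathcal K(\gamma)$. Examples and conclusions follow in sections 4 and 5.

## 2. A dominant block approach.

### 2.1. Estimates for block matrices.

We need two standard facts. The upper bound in (i) is the spectral norm case of an inequality of Bhatia and Kittaneh [1], and (ii) is a weak form of Cauchy interlacing.

**LEMMA 2.1.** *Let $M=(M_{ij})$ be a $2\times2$ block matrix.*

(i) *Every block satisfies $\|M_{kl}\|^2\le\|M\|^2\le\sum_{i,j}\|M_{ij}\|^2$.*

(ii) *If $M$ is symmetric and has a diagonal block of order $k$ whose eigenvalues are all $\ge t$, then $M$ has at least $k$ eigenvalues $\ge t$. The same holds with $\le$ in place of $\ge$.*

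*Proof.* (i) Passing to a submatrix does not increase the norm. For the upper bound, apply
$$\|(X\ \ Y)\|^2=\|XX^T+YY^T\|\le\|X\|^2+\|Y\|^2$$
to $M$, and then to the transpose of each block column.

(ii) Otherwise, the eigenvectors with eigenvalues $<t$ span a subspace of codimension less than $k$. It contains a unit vector $u$ supported on the $k$ coordinates of the block, which gives both $u^TMu<t$ and $u^TMu\ge t$. For the second statement, use $-M$. ∎

### 2.2. Condition number and spectrum of $T(\gamma)$.

The following theorem is [7, Lem. 2.6] with explicit error bounds.

**THEOREM 2.2.** *Let $\Sigma$ be any $n\times p$ matrix of full column rank, with extreme singular values $\sigma_m\le\sigma_M$. Let $\gamma>0$, and put $\delta=(1+2\sigma_m^{-2})/\gamma^2$. Then*

$$\left|\frac{\kappa_2(T(\gamma))}{\varphi(\gamma)}-1\right|\le\delta.\tag{2.1}$$

*Moreover, $T(\gamma)$ has exactly $p$ negative eigenvalues, and each such eigenvalue $\lambda$ satisfies*

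$$\gamma+\sigma_M^{-2}\le-\frac1\lambda\le(\gamma+\sigma_m^{-2})\sqrt{1+\delta}.\tag{2.2}$$

*In particular, $\lambda=-1/\gamma+O(\gamma^{-2})$ as $\gamma\to\infty$ with $\Sigma$ fixed.*

*Proof.* Write $T=T(\gamma)$ and $R=(\Sigma^T\Sigma)^{-1}$. Let $P=I-\Sigma R\Sigma^T$, the orthogonal projector onto $\ker\Sigma^T$. Since $\Sigma^TP=0$ and $\Sigma^T\Sigma R=I$, multiplication by (1.3) confirms that

$$T^{-1}=\begin{pmatrix}P&\Sigma R\\ R\Sigma^T&-(\gamma I+R)\end{pmatrix}.\tag{2.3}$$

The (1,1) block of $T$ and the (2,2) block of $T^{-1}$ have norms

$$a=1+\gamma\sigma_M^2\qquad\text{and}\qquad b=\gamma+\sigma_m^{-2}.$$

For the other blocks we have $\|\Sigma\|=\sigma_M$, $\|P\|\le1$, and $\|\Sigma R\|^2=\|R\|=\sigma_m^{-2}$. Lemma 2.1(i), together with $a\ge\gamma\sigma_m\sigma_M$ and $b\ge\gamma$, gives

$$\begin{aligned}a^2&\le\|T\|^2\le a^2+2\sigma_M^2\le(1+\delta)a^2,\\ b^2&\le\|T^{-1}\|^2\le b^2+1+2\sigma_m^{-2}\le(1+\delta)b^2.\end{aligned}\tag{2.4}$$

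Thus $\kappa_2(T)$ lies in $[ab,(1+\delta)ab]$. So does $\varphi(\gamma)=ab\,(1+\sigma_M^2/a^2)$, and (2.1) follows.

Now apply Lemma 2.1(ii) to the same two blocks. It shows that $T$, and hence $T^{-1}$, has at least $n$ positive eigenvalues, and that $T^{-1}$ has at least $p$ eigenvalues $\le-(\gamma+\sigma_M^{-2})$. This accounts for all $n+p$ eigenvalues of $T^{-1}$. None exceeds $\|T^{-1}\|\le b\sqrt{1+\delta}$ in modulus, which proves (2.2). ∎

### 2.3. Comparison with the original proof.

The permutation, the quadratic formula, the Taylor expansion, and the comparison of roots are no longer needed. Nor does $\Sigma$ have to be diagonal. The proof in [7] does give a closed form for each eigenvalue along the way, which ours does not, but these formulas are not part of the statement being proved.

## 3. Extension to a singular or indefinite (1,1) block.

Because the argument diagonalizes nothing, it can be applied to $\mathcal K(\gamma)$ without first reducing to $T(\gamma)$.

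### 3.1. The inverse of the augmented matrix.

The role of (2.3) is played by the known identity of [5] and [7, Prop. 2.1]. It follows at once from the fact that augmentation is a block row operation.

**PROPOSITION 3.1.** *Let $A$ be any $n\times n$ matrix, let $B$ and $C$ be $n\times p$, and for a $p\times p$ matrix $W$ set*

$$\mathcal K_W=\begin{pmatrix}A+BWC^T&B\\ C^T&0\end{pmatrix}.$$

*If $\mathcal K_0$ is nonsingular, then so is every $\mathcal K_W$, and*

$$\mathcal K_W^{-1}=\mathcal K_0^{-1}-\begin{pmatrix}0&0\\0&W\end{pmatrix}.\tag{3.1}$$

*Proof.* Put

$$N=\begin{pmatrix}0&BW\\0&0\end{pmatrix}=\mathcal K_0\begin{pmatrix}0&0\\0&W\end{pmatrix}.$$

Then $\mathcal K_W=(I+N)\mathcal K_0$ and $N^2=0$. Hence $\mathcal K_W^{-1}=\mathcal K_0^{-1}(I-N)$, which is (3.1). ∎

For a symmetric nonsingular $\mathcal K$, we may therefore write

$$\mathcal K(\gamma)^{-1}=\begin{pmatrix}X&Y\\ Y^T&-(\gamma I+R)\end{pmatrix},\tag{3.2}$$

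where $X$, $Y$, and $-R$ now denote the blocks of $\mathcal K^{-1}$. They do not depend on $\gamma$.

### 3.2. Condition number and spectrum of $\mathcal K(\gamma)$.

We use Weyl's inequality [9, sect. 4.3]: the $i$th largest eigenvalues of two symmetric matrices differ by at most the norm of the difference of the matrices.

**THEOREM 3.2.** *Let the matrix $\mathcal K$ in* (1.1) *be symmetric and nonsingular, and put $h=\|\mathcal K^{-1}\|$. As $\gamma\to\infty$ with $\mathcal K$ fixed,*

$$\kappa_2(\mathcal K(\gamma))=\|A+\gamma BB^T\|\,\|\gamma I+R\|\,\bigl(1+O(\gamma^{-2})\bigr).\tag{3.3}$$

*For $\gamma>h$, the spectrum of $\mathcal K(\gamma)$ consists of $p$ negative eigenvalues with $|\gamma+1/\lambda|\le h$ and $n$ further eigenvalues with $|\lambda|\ge1/h$. If $A$ is positive semidefinite on $\ker B^T$, the latter are all positive.*

*Proof.* Let $a=\|A+\gamma BB^T\|$ and $b=\|\gamma I+R\|$. By (3.2) and Lemma 2.1(i),

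$$a^2\le\|\mathcal K(\gamma)\|^2\le a^2+2\|B\|^2,\qquad b^2\le\|\mathcal K(\gamma)^{-1}\|^2\le b^2+3h^2.$$

Since $a=\gamma\|B\|^2+O(1)$ with $B\ne0$, and $b=\gamma+O(1)$, we obtain (3.3).

The matrix $\mathcal K(\gamma)^{-1}$ differs from $\operatorname{diag}(0,-\gamma I)$ by $\mathcal K^{-1}$. By Weyl's inequality, $p$ of its eigenvalues lie within $h$ of $-\gamma$, and the other $n$ lie within $h$ of zero.

Finally, $\mathcal K\mathcal K^{-1}=I$ gives $B^TX=0$ and $AX+BY^T=I$. Multiplying the second equation on the left by $X^T=X$ yields $X=X^TAX$. The columns of $X$ lie in $\ker B^T$, so under the last hypothesis $X$ is positive semidefinite. By Lemma 2.1(ii), the nonsingular matrix (3.2) then has at least $n$ positive eigenvalues. ∎

### 3.3. Remarks.

1. *Growth of the condition number.* Dividing (3.3) by $\gamma^2$ recovers the limit $\kappa_2(\mathcal K(\gamma))/\gamma^2\to\|B\|^2$ of [7, Cor. 2.4].

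2. *The Schur complement.* Suppose also that $A+\gamma BB^T$ is nonsingular, and let $S(\gamma)=B^T(A+\gamma BB^T)^{-1}B$. The last block column of (3.2) satisfies $(A+\gamma BB^T)Y=B(\gamma I+R)$ and $B^TY=I$. Eliminating $Y$ gives $S(\gamma)^{-1}=\gamma I+R$. For two such parameters $\gamma$ and $\nu$, the eigenvalues of the Schur complements can therefore be paired so that
$$\frac1{\mu_i(\gamma)}=\frac1{\mu_i(\nu)}+\gamma-\nu.$$
This contains [7, Prop. 2.7]. Reading the Schur complement off the inverse in this way is known; see, for example, [3]. For positive definite $A$, see also [6, Chap. 1].

## 4. Examples.

### 4.1. The order of the error.

Take $n=p=1$ and $\Sigma=1$, and put $d=1+\gamma$. Then $T(\gamma)$ has trace $d$ and determinant $-1$. Its eigenvalues are thus $t$ and $-1/t$, with $t>1$ and $t-1/t=d$. The condition number $\kappa=t^2$ satisfies $\kappa+1/\kappa=d^2+2$, whereas $\varphi(\gamma)=d^2+1$. Therefore

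$$\frac{\kappa}{\varphi(\gamma)}-1=\frac{1-1/\kappa}{d^2+1}\sim\frac1{\gamma^2}\qquad(\gamma\to\infty).$$

Theorem 2.2 gives the bound $3/\gamma^2$, so the order in (2.1) cannot be improved.

### 4.2. An indefinite reduced Hessian.

Take $A=\operatorname{diag}(0,-1)$ and $B=(1,0)^T$. Then $\mathcal K$ is nonsingular, and $-1$ is an eigenvalue of $\mathcal K(\gamma)$ for every $\gamma$. Without the last hypothesis of Theorem 3.2, some negative eigenvalues can therefore stay outside the cluster.

## 5. Concluding remarks.

Both parts of the Golub–Greif result can be read off one diagonal block of $T(\gamma)$ and one of its inverse. For any symmetric nonsingular $\mathcal K$, the corresponding blocks are $A+\gamma BB^T$ and $-(\gamma I+R)$, and the latter equals $-S(\gamma)^{-1}$ whenever the Schur complement is defined. Each grows linearly in $\gamma$, which explains the quadratic growth of the condition number. The estimates are informative for large $\gamma$; they do not identify the best moderate value for a particular solver.
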